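# E-LDA by Charging: A Short Proof of Near-Optimal Sparse Topic Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, direct proof of the main theorem of Breuer (2025). That theorem says that FastGreedy-E-LDA computes a $1-1/e$ approximation to sparse MAP topic assignment in $O(\log|D|+\ell|\Phi|)$ time per link, and that the ratio holds for the corpus, for each document, and for prefixes of both. We derive all four guarantees from one charging argument on the algorithm's own run. The argument needs no submodularity lemma and no auxiliary algorithm. It also accounts for the algorithm's forced initialization, which the classical greedy theorem does not cover.

## 1. Introduction

Latent Dirichlet Allocation (LDA) explains each word of a corpus by a latent topic (Blei et al., 2003). Finding the most probable explanation is NP-hard in general, even when the topics are given (Sontag & Roy, 2011). Breuer (2025) studies a sparse version in which every document receives at least one topic and all documents share a budget. His algorithm gives each document its best topic and then spends the rest of the budget greedily. Its guarantee, Theorem 2 of that paper, is our subject. There are three existing ways to approach it.

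**The original proof passes through a second algorithm.** It shows that the objective is submodular, analyzes ordinary Greedy as in Nemhauser et al. (1978), and carries the result over to the fast algorithm (Breuer, 2025, Apps. C, E and G). The last step needs care, because the two algorithms can return different sets (Section 4).

**General results for lower-bound constraints give a different ratio or a different algorithm.** Requiring a topic for every document is a special case of fair submodular maximization. There, the greedy guarantee is $1/2$ (El Halabi et al., 2020), and $1-1/e$ is obtained by continuous greedy (Celis et al., 2018).

**Combining standard results takes several steps.** One can apply the classical bound to each document, use diminishing returns to show that its gains decrease, and then invoke the optimality of marginal allocation (see Fox, 1966) to divide the budget. This handles the initialization, but it rests on three separate results.

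<p align="center">◇ ◇ ◇</p>

> *Can all of the guarantees be read directly from a single run of the fast algorithm?*

<p align="center">◇ ◇ ◇</p>

**Our contribution.** We show that they can. Our proof (App. B) starts from the definitions, has one displayed chain of inequalities, and cites no optimization result. It gives the same ratios and running time for every tie-breaking rule and every value of the placeholder probability.

**Technical overview.** Give each document a debt equal to its value in an optimal solution. If it has $k$ topics in that solution, let it accept $k$ payments. Each iteration pays its gain to its own document when possible, and otherwise to any document that still accepts payments. Every payment covers at least a $1/k$ fraction of the recipient's debt, so at most a $1/e$ fraction of each debt survives.

The comparison of a remaining gap with $k$ times the best gain, and the resulting $(1-1/k)^k$ decay, are due to Cornuéjols et al. (1977) and Nemhauser et al. (1978). Matching greedy steps with elements of an optimum is familiar from the matroid analysis of Fisher et al. (1978). What we add is the payment rule, which lets that decay run separately in every document despite the shared budget. The model, the serial algorithm and its data structures are Breuer's.

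## 2. The LDA assignment problem

Let $D$ be a corpus of nonempty documents $d=[w_{d,1},\dots,w_{d,|d|}]$. Write $\ell$ for the largest document length and $N$ for the total length. Let $\Phi$ be a finite set of topics, where topic $\tau$ is a distribution $\phi_\tau$ on words. We assume that every word of the corpus has positive probability under some topic.

Each document draws topic proportions from a symmetric Dirichlet distribution with parameter $\alpha$. Each position $(d,i)$ draws a topic $z_{d,i}$ from these proportions and then a word from that topic. The likelihood of an assignment $Z=(z_{d,i})$ is

$$\mathcal L(Z)=\prod_{d,i}\phi_{z_{d,i}}[w_{d,i}].$$

E-LDA works in the limit $\alpha\to\infty$, where the likelihood determines the posterior. For completeness, we include a precise form of Theorem 1 of Breuer (2025).

**Theorem 1.** *As $\alpha\to\infty$, we have $\mathrm P_\alpha(Z\mid D)\to\mathcal L(Z)/\sum_{Z'}\mathcal L(Z')$. For all sufficiently large $\alpha$, a posterior maximizer over any family of assignments also maximizes $\mathcal L$ over that family.*

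The proof is in App. A.

## 3. The objective under topic sparsity

A *link* $\tau\Rightarrow d$ permits document $d$ to use topic $\tau$. For a collection $E$ of links, let $E_d$ be the topics linked to $d$. Call $E$ *covering* if every $E_d$ is nonempty. The best log likelihood that $E$ permits is

$$f(E)=\sum_{d,i}\max_{\tau\in E_d}\log\phi_\tau[w_{d,i}].$$

The E-LDA problem (Breuer, 2025, eq. 3) is to maximize $f$ over covering sets of at most $\kappa|D|$ links. Here $\kappa\ge1$ and $\kappa|D|$ is an integer.

**Approximation is measured from a placeholder.** Since $f\le0$, a ratio requires a baseline. Following Gomes & Krause (2010), Breuer adds links $P$ from every document to a placeholder topic that gives each word weight $\epsilon\in(0,1)$. His guarantees concern $\dot f(E)=f(E\cup P)-f(P)$. Equivalently, with $\max\emptyset=0$,

$$
s_{d,i}(\tau)=\log\max\Big\{\frac{\phi_\tau[w_{d,i}]}{\epsilon},1\Big\},\qquad
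F_d(T)=\sum_i\max_{\tau\in T}s_{d,i}(\tau),\qquad
\dot f(E)=\sum_dF_d(E_d).
$$

Given the current links $E$, let $u_{d,i}=\max_{\tau\in E_d}s_{d,i}(\tau)$. The *gain* in $\dot f$ from adding $\tau\Rightarrow d$, and the best gain available to $d$, are

$$
g_d(\tau)=\sum_i\big(s_{d,i}(\tau)-u_{d,i}\big)_+,\qquad m_d=\max_{\tau\in\Phi}g_d(\tau),\tag{1}
$$

where $x_+=\max\{x,0\}$. Both are nonnegative and depend on $E$ only through $E_d$.

## 4. The ordinary Greedy guarantee does not transfer in general

Take two words $a,b$ and two topics $(1-\eta,\eta)$ and $(\eta,1-\eta)$, where $0\le\eta\le\epsilon<1/2$. Let the documents be $aaaabbbb$ and $a$, and allow two links. Put $B=\log((1-\eta)/\epsilon)>0$.

Ordinary Greedy, which always adds a link of largest gain, gives both links to the long document and obtains $8B$. Any covering set obtains at most $5B<(1-1/e)\,8B$. So the classical conclusion, which compares against all sets of two links, fails for the fast algorithm. The covering constraint must apply to the optimum too, as it does in the E-LDA problem.

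This discrepancy disappears if all word probabilities are at least some $p>0$ and $\epsilon$ is small enough. In that regime, however, the ratio says little. Every covering set has value between $N\log(p/\epsilon)$ and $N\log(1/\epsilon)$, so each is a $1-1/e$ approximation once $\epsilon\le p^e$. We therefore prove the theorem for every $\epsilon$.

## 5. The fast algorithm and its guarantees

To *extend* a document $d$ means to append to the list $E$ a link $\tau\Rightarrow d$ with $g_d(\tau)=m_d$. Each extension counts as one iteration.

> **FastGreedy-E-LDA** (Breuer, 2025)
>
> 1. *Initialization.* Starting from the empty list, extend each document once, in any order.
> 2. *Main loop.* Repeat $(\kappa-1)|D|$ times: extend a document with the largest $m_d$.
> 3. Return $E$.

Ties are broken arbitrarily. A repeated link has gain zero, so avoiding repeats while unused links remain is just one tie-breaking rule. Write $E[{:}j]$ and $E_d[{:}j]$ for the first $j$ entries of $E$ and $E_d$.

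**Theorem 2** (Breuer, 2025, Theorem 2). *For every $\epsilon\in(0,1)$, FastGreedy-E-LDA runs in $\kappa|D|$ iterations, each taking $O(\log|D|+\ell|\Phi|)$ time. Its output satisfies the following.*

- **(a)** *$\dot f(E)\ge(1-1/e)\,\dot f(O)$ for every covering $O$ with $|O|\le\kappa|D|$.*
- **(b)** *$\dot f(E[{:}j])\ge(1-1/e)\,\dot f(O)$ for every covering $O$ with $|O|\le j\le\kappa|D|$.*
- **(c)** *$F_d(E_d)\ge(1-1/e)\,F_d(T)$ for every $d$ and every $T\subseteq\Phi$ with $|T|\le|E_d|$.*
- **(d)** *$F_d(E_d[{:}j])\ge(1-1/e)\,F_d(T)$ for every $d$ and every $T\subseteq\Phi$ with $|T|\le j\le|E_d|$.*

The proof is in App. B.

## 6. The same guarantees in parallel

The charging argument also applies to a deterministic parallel procedure. Let $L=\min\{\ell,|\Phi|\}$. Extend all documents simultaneously for $L$ rounds, recording each gain. List the links of the first round, followed by the others in decreasing order of gain, with earlier rounds winning ties. Let $E$ be the first $\kappa|D|$ entries. A prefix longer than a list means the whole list.

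**Theorem 3.** *This output satisfies (a)–(d). The procedure uses $L$ adaptive rounds of gain evaluations and takes $O(L\log(2\ell|\Phi|)+\log|D|)$ time on $O(|D|\ell|\Phi|)$ processors with concurrent reads.*

The proof is in App. C. The parallel guarantee in Breuer (2025) is a quoted theorem about the randomized FAST algorithm (Breuer et al., 2020), which we do not reprove. The two bounds are incomparable. Ours has no error term or failure probability, and its number of rounds is independent of $|D|$, but that number grows linearly with $L$.

## 7. Conclusion

The four guarantees of FastGreedy-E-LDA follow from one rule for distributing its gains among documents. The initialization needs no separate estimate. A covering solution entitles every document to at least one payment, and the document's initial link supplies it.

## A. Deferred proof of Theorem 1

Each topic proportion has mean $1/|\Phi|$ and variance at most $1/(|\Phi|\alpha+1)$, so it converges in probability to $1/|\Phi|$. The prior probability of $Z$ is the expectation of a product of $N$ such proportions, all in $[0,1]$. It therefore tends to $|\Phi|^{-N}$ for every $Z$, and Bayes' rule gives the stated limit. There are finitely many assignments, so for large $\alpha$ every strict inequality between likelihoods also holds between posteriors. ∎

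## B. Deferred proof of Theorem 2

**Part (b).** Fix a covering $O$ with $|O|\le j$, and put $k_d=|O_d|\ge1$. Give document $d$ the debt $r_d=F_d(O_d)$, and call it *open* until it has received $k_d$ payments. Each of the first $|O|=\sum_dk_d$ iterations pays its gain to one open document: the document it extends if that one is open, and any open document otherwise. A payment is subtracted from the recipient's debt, which may become negative. The initial iterations extend distinct documents, so each pays its own.

Consider the moment just before a payment $g$ to $d$. Two facts hold.

1. We have $g\ge m_d$. Either the iteration extends $d$, or it belongs to the main loop and takes the largest gain in the corpus.
2. We have $r_d\le F_d(O_d)-F_d(E_d)$. Since $d$ has been open throughout, it has received the gains of all its own links, which total $F_d(E_d)$. Any other payments were nonnegative.

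A maximum is at most the sum of the positive parts, so (1) gives

$$
r_d\;\le\;\sum_i\max_{\tau\in O_d}\big(s_{d,i}(\tau)-u_{d,i}\big)\;\le\;\sum_{\tau\in O_d}g_d(\tau)\;\le\;k_d\,g .
$$

The new debt $r_d-g$ is thus at most $(1-1/k_d)\,r_d$. Document $d$ receives exactly $k_d$ payments, so its final debt is at most $(1-1/k_d)^{k_d}F_d(O_d)\le F_d(O_d)/e$. Summing over $d$, the payments total at least $(1-1/e)\,\dot f(O)$. They are the gains of the first $|O|\le j$ iterations, so they total at most $\dot f(E[{:}j])$. This proves (b).

**Parts (a), (c) and (d).** The iterations that extend $d$ form a run of the algorithm on the corpus $\{d\}$. Applying (b) to that run gives (d), the case $T=\emptyset$ being trivial. Taking whole lists in (b) and (d) gives (a) and (c).

**Running time.** Store the values $u_{d,i}$, and keep each initialized document with its best topic in a max-heap keyed by $m_d$. Each score $s_{d,i}(\tau)$ takes constant time to obtain from the topic matrix. By (1), updating the values of $d$ and computing all its gains takes $O(\ell|\Phi|)$ time. We do this once before the first extension of $d$ and once after each extension, and no other document is affected. An iteration also makes at most one heap extraction and one insertion, each costing $O(\log|D|)$. ∎

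## C. Deferred proof of Theorem 3

The values $u_{d,i}$ only grow, so by (1) the recorded gains of each document are nonincreasing. Sorting therefore preserves the order within each document, and the list is a valid sequence of extensions. In particular, each $E_d$ is a run on $\{d\}$, which gives (c) and (d).

For (a) and (b), shrink $O$ by keeping one best topic in $O_d$ for each word of $d$. This preserves its value and ensures $1\le k_d\le L$, so the list has at least $|O|$ entries. App. B used the main loop's choice of document only to obtain $g\ge m_d$ for an open $d$. An open document has been extended fewer than $k_d\le L$ times. Its next link, of gain $m_d$, therefore lies at or after the current position in the full sorted list. Hence $g\ge m_d$ still holds, and the argument applies unchanged.

Each round evaluates the sums and maxima in (1) by balanced trees in $O(\log(2\ell|\Phi|))$ time. Finally, $n$ keys can be sorted in $O(\log n)$ time on $n$ processors (Cole, 1988), and here $n\le L|D|$. ∎
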